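\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{An optimal forward-Euler discretization of the inverse-free dynamical system for solving generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of solving the generalized absolute value equation (GAVE) $Ax-B|x|=c$ with $\sigma_{\min}(A)>\|B\|$ by forward-Euler steps along the inverse-free field $-A^\top(Ax-B|x|-c)$ is determined up to an absolute constant. A predetermined sequence of positive time-steps is constructed with which the plain Euler method reaches relative accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps, where $\kappa=(\|A\|+\|B\|)/(\sigma_{\min}(A)-\|B\|)$. No deterministic method based on matrix-vector products has a dimension-free bound of smaller order. In contrast, the usual Euler scheme of the fixed-time stable system is slower in the worst case by a factor of order $\|A\|/\sigma_{\min}(A)$, however it is tuned. The upper bound extends to general Lipschitz nonlinearities, and it is also attained by a variant that needs no estimate of $\sigma_{\min}(A)$.
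\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
Ax-B|x|=c,
\end{equation}
in which $A,B\in\mathbb{R}^{n\times n}$ and $c\in\mathbb{R}^n$ are the data and the absolute value is taken entrywise. The case $B=I$ is the absolute value equation (AVE). The linear complementarity problem $w=Mz+q\ge0$, $z\ge0$, $w^\top z=0$ takes the form \eqref{eq:gave} under the substitution $w=|x|+x$, $z=|x|-x$, and GAVE~\eqref{eq:gave} is NP-hard without further assumptions \cite{mang2007,mame2006}. We work under the standard condition for unique solvability, written as
\begin{equation}\label{eq:class}
\|B\|\le\beta<\sigma\le\sigma_{\min}(A)\le\|A\|\le L .
\end{equation}
Two quantities built from these bounds will compete:
\begin{equation}\label{eq:kappa}
\kappa=\frac{L+\beta}{\sigma-\beta}\qquad\text{and}\qquad K=\frac{L^2}{\sigma(\sigma-\beta)} .
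\end{equation}
The ratio $K/\kappa$ lies between $L/(2\sigma)$ and $L/\sigma$. In particular, $K$ is of order $\kappa^2$ when $\beta/\sigma$ is fixed.

Chen et al.~\cite{cyyh2021} introduce an inverse-free dynamical system for AVE, and Li et al.~\cite{lyyh2023} rescale it so that it converges in fixed time. For GAVE~\eqref{eq:gave}, Li, Chen, Yu, Chen and Han~\cite{lcych2025} study
\begin{equation}\label{eq:flow}
\frac{{\rm d}x}{{\rm d}t}=-\Big(\rho_1\|g(x)\|^{\nu_1}+\rho_2\|g(x)\|^{\nu_2}\Big)\frac{g(x)}{\|g(x)\|},
\qquad g(x)=A^\top(Ax-B|x|-c),
\end{equation}
with $\rho_1,\rho_2>0$ and $0<\nu_1<1<\nu_2$. They bound the settling time independently of $c$ and of the initial point. The scalar gain in \eqref{eq:flow} changes only the speed along the orbits of $-g$. Hence every forward-Euler discretization of a model of this kind has the form
\begin{equation}\label{eq:euler}
x^{(k)}=x^{(k-1)}-h_k\,g(x^{(k-1)}),\qquad h_k>0,\quad k=1,2,\ldots.
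\end{equation}

Whether the speed of such models survives discretization is a basic question of the subject; see Garg and Panagou \cite[Section~VI]{gapa2021}. The closeness theorems in \cite{gbgb2022} and \cite[Theorem~4.1]{lcych2025} require a time-step below an unspecified threshold, so they give no bound on the work. The known quantitative bound for \eqref{eq:euler} is $O(K\log(1/\epsilon))$ steps for relative accuracy $\epsilon$. It holds for the constant step $1/L^2$ and is a special case of the results of Xie et al.~\cite{xiqh2024}. The bound of Chen et al.~\cite{czhx2026} for Polyak steps, applied to \eqref{eq:euler}, has no smaller order. Our goal is to find out how much can be gained by rescaling time in \eqref{eq:euler}. The answer has three parts.

\begin{itemize}
\item There are time-steps, depending only on $L$ and $\sigma$, for which \eqref{eq:euler} satisfies
\[
\|x^{(k)}-x_*\|\le C\exp\Big(-\frac{k}{C\kappa}\Big)\|x^{(0)}-x_*\|\qquad\text{for all }k\ge0 .
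\]
Here $x_*$ is the solution and $C$ is an absolute constant. This is our main result (Theorem~\ref{thm:main}). The same complexity is reached without knowing $\sigma$ (Theorem~\ref{thm:adaptive}).

\item This order is the best possible in high dimension, even among all deterministic methods that access $A$ and $B$ through matrix-vector products (Theorem~\ref{thm:lower}).

\item If the length of a step is a nondecreasing function of $\|g(x)\|$, as in the Euler scheme of \eqref{eq:flow} with a constant time-step, then order $K\log(1/\epsilon)$ steps are needed for small $\epsilon$ (Theorem~\ref{thm:gain}).
\end{itemize}

Our construction starts from classical work on linear systems. Young \cite{youn1953} accelerates Richardson's iteration with the reciprocals of Chebyshev nodes, Lebedev and Finogenov \cite{lefi1971} give a stable order for these steps, and Agarwal et al.~\cite{aggz2021} bound products of consecutive factors and the response to additive noise. The reversed order has recently been applied to smooth nonquadratic objectives \cite{lizz2026,unkn2026}. Eftekhari et al.~\cite{evvz2021} obtain the Chebyshev rate for small perturbations of a quadratic, using a three-term recurrence in which the nonlinear term is frozen. For GAVE~\eqref{eq:gave}, one can likewise freeze $B|x|$ and run an inner linear solver. Method \eqref{eq:euler} has no such memory, and for nonlinear problems this is a real restriction. On smooth strongly convex functions, the best exponent of the condition number for predetermined steps is $\log_{1+\sqrt2}2\approx0.786$, against $1/2$ with momentum \cite{alpa2025,liye2026,jeho2026}.

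These results do not cover \eqref{eq:euler}. In general the field $g$ is neither differentiable nor a gradient. Its nonlinear part can have Lipschitz constant $L\beta$, which exceeds the lower bound $\sigma^2$ for the linear part by an unbounded factor. Moreover, the margin $\sigma-\beta$ may be arbitrarily small. We overcome these difficulties with a fractional damping of the Chebyshev nodes, a majorant for the nonlinear errors that follows the binary expansion of the step index, and a Lyapunov function that measures the error on slow modes and the residual on fast modes.

Section~\ref{sec:pre} collects facts on GAVE~\eqref{eq:gave} and on the nodes. The time-steps are constructed and analyzed in Section~\ref{sec:main}. Section~\ref{sec:lower} contains the two lower bounds, and Section~\ref{sec:con} concludes.

\textbf{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm and for the spectral norm, $\sigma_{\min}$ for the smallest singular value, and $\mathbf 1$ for the vector of ones. Intervals of indices, such as $(j,k)$ or $(j,k]$, contain integers only. For an integer $j\ge1$, $m_j$ is the largest power of two that divides $j$; we count $1$ as a power of two. The letters $C,C_1,C_2,\ldots$ denote absolute constants that are at least $1$, and $C$ may change from line to line.

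\section{Preliminaries}\label{sec:pre}

The upper bounds use only one property of the map $x\mapsto B|x|+c$, namely that it is $\beta$-Lipschitz. In Sections~\ref{sec:pre} and~\ref{sec:main} we therefore let $\Phi:\mathbb{R}^n\to\mathbb{R}^n$ be any $\beta$-Lipschitz map, let $A$ and $\beta$ satisfy the bounds in \eqref{eq:class}, and put
\[
r(x)=Ax-\Phi(x),\qquad g(x)=A^\top r(x).
\]
Since $A^{-1}\Phi$ is a contraction, $r$ has exactly one zero $x_*$. The first lemma repeats the computations of \cite[Theorems~2.1 and~2.2]{lcych2025}; see also \cite{xiqh2024}.

\begin{lemma}\label{lem:basic}
For every $x\in\mathbb{R}^n$,
\begin{gather}
(\sigma-\beta)\|x-x_*\|\le\|r(x)\|\le(L+\beta)\|x-x_*\|,\label{eq:eb}\\
\|x-L^{-2}g(x)-x_*\|^2\le\Big(1-\frac{\sigma^2-\beta^2}{L^2}\Big)\|x-x_*\|^2.\label{eq:const}
\end{gather}
\end{lemma}
\begin{proof}
Let $z=x-x_*$ and $e=\Phi(x)-\Phi(x_*)$. Then $r(x)=Az-e$ and $\|e\|\le\beta\|z\|$, which gives \eqref{eq:eb}. To get \eqref{eq:const}, expand the square and use $\|g(x)\|\le L\|r(x)\|$ together with
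$2\langle Az,r(x)\rangle=\|Az\|^2+\|r(x)\|^2-\|e\|^2$.
\end{proof}

\begin{remark}\label{rem:normal}
Let $A=OS$ be the polar decomposition. Replace $(A,\Phi,h_k,\sigma,\beta)$ by $(S/L,\,O^\top\Phi/L,\,L^2h_k,\,\sigma/L,\,\beta/L)$. This leaves $x_*$, $\kappa$ and the iterates of \eqref{eq:euler} unchanged, and it divides all residual norms by $L$. We may thus assume that $L=1$ and that $A$ is symmetric positive definite. We call such a problem \emph{normalized}. It satisfies $\sigma-\beta\ge1/\kappa$.
\end{remark}

Next we recall the recursion of Lebedev and Finogenov \cite{lefi1971}, in the reversed order considered in \cite{aggz2021}.

\begin{definition}\label{def:nodes}
Let $\Lambda_1=(0)$. For a power of two $N$, the list $\Lambda_{2N}$ is obtained from $\Lambda_N$ by replacing each entry $a$ with the two entries $a_+,a_-$, in this order, where
\[
a_\pm=\tfrac12\big(1\pm\sqrt{1-a}\,\big).
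\]
\end{definition}

For instance, $\Lambda_2=(1,0)$ and $\Lambda_4=(\frac12,\frac12,1,0)$. Fix a power of two $N\ge2$ and write $\Lambda_N=(\lambda_1,\ldots,\lambda_{N-1},0)$. For $J\subset(0,N)$ let
\[
q_J(\lambda)=\prod_{j\in J}(1-\lambda/\lambda_j).
\]
A \emph{block} of length $m$ is an interval $(i-m,i]\subset(0,N)$, where $m$ is a power of two dividing $i$. Let $\psi_m$ be the polynomial of degree $m$ with $\psi_m(\sin^2\theta)=\sin^2(m\theta)$. On $[0,1]$ it satisfies $0\le\psi_m(\lambda)\le\min\{1,m^2\lambda\}$.

\begin{lemma}\label{lem:nodes}
Let $J=(i-m,i]$ be a block and let $\lambda\in[0,1]$.
\begin{itemize}
\item[{\rm(i)}] $q_J=1-\psi_m/a$ for a number $a$ with $\frac12(m/m_i)^2\le a\le1$. In particular, $\lambda_i\ge1/(2m_i^2)$.
\item[{\rm(ii)}] At least $2m\sqrt\lambda/\pi-1$ indices $j\in J$ satisfy $\lambda_j\le\lambda$.
\item[{\rm(iii)}] $N^2\lambda\,q_{(0,N)}(\lambda)=\psi_N(\lambda)$. Moreover, $\min_j\lambda_j=\sin^2(\pi/N)$ and $\sum_j1/\lambda_j=(N^2-1)/3$.
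\end{itemize}
\end{lemma}
\begin{proof}
(i) From $a_++a_-=1$ and $a_+a_-=a/4$ we get $a_+\ge\frac12$, $a_-\ge a/4$ and, for $a>0$,
\[
(1-\lambda/a_+)(1-\lambda/a_-)=1-\psi_2(\lambda)/a .
\]
Since $\psi_{2m}=\psi_m\circ\psi_2$, induction gives $q_J=1-\psi_m/a$, where $a$ is entry number $i/m$ of $\Lambda_{N/m}$. Entry number $i/m_i$ of $\Lambda_{N/m_i}$ has an odd position, so it is at least $\frac12$. The number $a$ arises from this entry by choosing the minus sign $\log_2(m_i/m)$ times, which proves the bound. For $m=1$ we have $a=\lambda_i$.

(ii) On each interval $[l\pi/(2m),(l+1)\pi/(2m)]$, $0\le l<m$, the function $\sin^2(m\theta)$ passes monotonically between $0$ and $1$. So each interval accounts for one root $\sin^2\theta$ of $q_J$, where a double root is shared by two adjacent intervals. If $\lambda=\sin^2\theta$ with $0\le\theta\le\pi/2$, then $[0,\theta]$ contains $\lfloor2m\theta/\pi\rfloor$ of these intervals, and $\theta\ge\sqrt\lambda$.

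(iii) The blocks $(N-2m,N-m]$ with $m=1,2,4,\ldots,N/2$ partition $(0,N)$, and each has $a=1$. As $1-\psi_m=\psi_{2m}/(4\psi_m)$, the product telescopes. The last two statements follow by reading off the smallest root and the derivative at $\lambda=0$.
\end{proof}

\section{Forward-Euler method with fractionally damped steps for solving GAVE~\eqref{eq:gave}}\label{sec:main}

For a power of two $N\ge2$, a \emph{cycle of order $N$} consists of $N-1$ consecutive steps of \eqref{eq:euler} with the time-steps
\begin{equation}\label{eq:steps}
h_j=\frac1{L^2\,\Omega_N(\lambda_j)},\quad j=1,\ldots,N-1,
\qquad\text{where}\quad\Omega_N(\lambda)=\lambda+N^{-1/9}\lambda^{17/18}.
\end{equation}
For $N=8$, the numbers $L^2h_j$ are approximately $0.65$, $3.63$, $0.65$, $3.63$, $1.10$, $1.10$, $0.56$. The classical Chebyshev method shifts all nodes by an amount of order $N^{-2}$. The fractional power in \eqref{eq:steps} gives a shift of the same order to the smallest nodes and a larger shift to the others. As a result, even short parts of a cycle damp the fast modes.

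Up to and including Theorem~\ref{thm:energy}, the problem is normalized as in Remark~\ref{rem:normal}. For $0\le j<k\le N$ define
\[
p_{j,k}(t)=\prod_{j<i<k}(1-h_it),\qquad M_{j,k}=\max_{j<i<k}m_i,
\]
both being $1$ if $k=j+1$. We also write $\tau=\sum_jh_j$ and $\bar h_N=\max_jh_j$. The function $\Omega_N$ is increasing and concave, with $\Omega_N(0)=0$ and $\Omega_N(1)>1$. Thus every $t\in[0,1]$ equals $\Omega_N(\lambda)$ for exactly one $\lambda\in[0,1]$.

\begin{lemma}\label{lem:compare}
Let $t=\Omega_N(\lambda)\in[0,1]$.
\begin{itemize}
\item[{\rm(i)}] $|1-h_it|\le|1-\lambda/\lambda_i|$ for all $i$. If $\lambda_i\le\lambda$, then
\[
|1-h_it|\le|1-\lambda/\lambda_i|\,\exp\Big(-\frac{1}{18\,(1+(N^2\lambda)^{1/18})}\Big).
\]
\item[{\rm(ii)}] $N^2/8\le\tau\le N^2/3$, $\ N^2/20\le\bar h_N\le N^2/4$, and $\bar h_{2N}\ge\bar h_N$.
\item[{\rm(iii)}] $|p_{0,N}(t)|\le1$, and $|p_{0,N}(t)|\le\frac14$ whenever $\bar h_Nt\ge\frac34$.
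\end{itemize}
\end{lemma}
\begin{proof}
(i) We may assume $\lambda\ne\lambda_i$. Then
\[
\frac{1-h_it}{1-\lambda/\lambda_i}=\frac{\Omega_N(\lambda)-\Omega_N(\lambda_i)}{\lambda-\lambda_i}\cdot\frac{\lambda_i}{\Omega_N(\lambda_i)} .
\]
This quotient is positive, equals $1$ at $\lambda=0$, and is nonincreasing in $\lambda$ by concavity. For $\lambda>\lambda_i$ it is at most
\[
\frac{\lambda_i\Omega_N'(\lambda_i)}{\Omega_N(\lambda_i)}=1-\frac1{18\,(1+(N^2\lambda_i)^{1/18})},
\]
which implies the second inequality.

(ii) By Lemma~\ref{lem:nodes}(iii), the smallest node lies in $[4/N^2,\pi^2/N^2]$. Hence $\lambda_j\le\Omega_N(\lambda_j)\le2\lambda_j$ for all $j$, and the bounds on $\tau$ and $\bar h_N$ follow from the same lemma. The number $1/\bar h_N=\Omega_N(\sin^2(\pi/N))$ decreases as $N$ grows.

(iii) By (i) and Lemma~\ref{lem:nodes}(iii), $|p_{0,N}(t)|\le\min\{1,1/(N^2\lambda)\}$. If $\bar h_Nt>1$, then $\lambda>4/N^2$ and this is at most $\frac14$. If $\frac34\le\bar h_Nt\le1$, all factors of $p_{0,N}(t)$ lie in $[0,1]$ and one of them is at most $\frac14$.
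\end{proof}

The next lemma is a smoothing estimate for every part of a cycle. Its first step follows the dyadic splitting used in \cite{lefi1971,aggz2021}, and its second step exploits the damping.

\begin{lemma}\label{lem:infix}
Let $0\le j<k\le N$ and $\ell=k-j$. Then
\begin{equation}\label{eq:infix}
(1+\ell\sqrt t\,)\,|p_{j,k}(t)|\le C_1\Big(\frac{M_{j,k}}{\ell}\Big)^2\Big(\frac N\ell\Big)^{1/2}\qquad\text{for all }t\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
The case $\ell=1$ is trivial, so let $\ell\ge2$. Write $t=\Omega_N(\lambda)$, $y=\ell\sqrt\lambda$, $Y=\max\{1,y\}$ and $M=M_{j,k}$. The interval $(j,k)$ contains a multiple of every power of two below $\ell$, so $M\ge\ell/2$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:undamped}
|q_{(j,k)}(\lambda)|\le24\,(M/\ell)^2\,Y^3 .
\end{equation}
Choose $i_0\in(j,k)$ with $m_{i_0}=M$. The numbers $i_0\pm M$ are multiples of $2M$ and so lie outside $(j,k)$. Hence $i_0-j\le M$ and $k-1-i_0<M$.

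Cut $(i_0,k-1]$ from left to right into blocks of decreasing length, following the binary expansion of $k-1-i_0$. Each such block $J=(i-m,i]$ has $m_i=m$, so $|q_J(\lambda)|\le1$ by Lemma~\ref{lem:nodes}(i).

Next write $i_0-j=n_1+\cdots+n_s$ with powers of two $n_1>\cdots>n_s$, and set $n_0=M$. Cut $(j,i_0]$ from right to left into blocks $J_1,\ldots,J_s$ of lengths $n_1,\ldots,n_s$. The right end $i$ of $J_l$ has $m_i=n_{l-1}$. With $w(m)=\max\{1,m^2\lambda\}$, Lemma~\ref{lem:nodes}(i) yields
\[
|q_{J_l}(\lambda)|\le\max\Big\{1,\frac{2n_{l-1}^2\lambda}{w(n_l)}\Big\}\le2\,\frac{w(n_{l-1})}{w(n_l)} .
\]
The last factor $2$ can be dropped if $2n_{l-1}^2\lambda\le1$. The product over $l$ is therefore at most $2^{1+\nu}w(M)$, where $\nu$ counts the powers of two $m\le\ell$ with $2m^2\lambda>1$. Since $2^\nu\le\max\{1,2\sqrt2\,y\}\le3Y$ and $w(M)\le4(M/\ell)^2Y^2$, we obtain \eqref{eq:undamped}.

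\emph{Step 2.} We have $t\le2\lambda+N^{-2}$, so $1+\ell\sqrt t\le3Y$. If $y\le4\pi$, then \eqref{eq:infix} follows from \eqref{eq:undamped} and Lemma~\ref{lem:compare}(i).

Let $y>4\pi$ and $R=N/\ell\ge1$. Let $m>\ell/4$ be the largest power of two not exceeding $\ell/2$. Then $[j,k-1]$ contains two multiples of $m$, so $(j,k)$ contains a block of length $m$. By Lemma~\ref{lem:nodes}(ii), at least $y/(2\pi)-1\ge y/(4\pi)$ indices $i\in(j,k)$ have $\lambda_i\le\lambda$. Also $(N^2\lambda)^{1/18}=(Ry)^{1/9}\ge1$. Lemma~\ref{lem:compare}(i) and \eqref{eq:undamped} now give
\[
(1+\ell\sqrt t\,)\,|p_{j,k}(t)|\le72\Big(\frac M\ell\Big)^2y^4\exp\Big(-\frac{(y^8/R)^{1/9}}{144\pi}\Big).
\]
With $v=y^8/R$ we have $y^4=\sqrt R\sqrt v$. The function $\sqrt v\exp(-v^{1/9}/(144\pi))$ is bounded on $[0,\infty)$, and \eqref{eq:infix} follows.
\end{proof}

Each step creates a nonlinear error proportional to its length, and later long steps amplify this error. We control the feedback by a majorant defined on a tree. For $1\le k\le N$ call $k'=k-m_k$ the \emph{parent} of $k$, and let $\mathcal A(k)=\{k',k'',\ldots,0\}$ be the set of its ancestors. Put $m_0=N$ and define
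\begin{equation}\label{eq:U}
U_0=N,\qquad U_k=\bigg[\Big(\frac{m_k}{m_{k'}}\Big)^2+\frac1{16}\Big(\frac{m_k}N\Big)^{1/2}\bigg]U_{k'},\qquad V_k=\frac{U_k}{m_k^2},
\end{equation}
where the formula for $V_k$ also applies to $k=0$.

\begin{lemma}\label{lem:tree}
The numbers \eqref{eq:U} satisfy
\begin{equation}\label{eq:sums}
\sum_{0<j<N}U_j\le N,\qquad\sum_{0<j<N}\Big(\frac N{N-j}\Big)^{1/2}U_j\le C_2N,
\end{equation}
and, for $0<k<N$,
\begin{equation}\label{eq:super}
\sum_{j=0}^{k-1}\frac{M_{j,k}^2\,U_j}{(k-j)^{7/2}}\le C_2\sqrt N\,V_k .
\end{equation}
\end{lemma}
\begin{proof}
In this proof $m$ and $D$ range over powers of two.

\emph{Step 1: sums to the right of an index.} Let $0\le i<N$. The interval $(i,i+m_i)$ is the disjoint union of the intervals $[i+m,i+2m)$ with $m<m_i$, and each such $i+m$ has parent $i$. By \eqref{eq:U},
\[
\sum_{m<m_i}U_{i+m}\le\Big(\frac13+\frac{1+\sqrt2}{16}\Big)U_i\le\frac12U_i .
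\]
Induction on $m_i$ gives
\begin{equation}\label{eq:right}
\sum_{i<j<i+m_i}U_j\le U_i .
\end{equation}
For $i=0$ this is the first inequality in \eqref{eq:sums}.

\emph{Step 2: sums to the left of an index.} We claim that, for $1\le i\le N$ and $D\le m_i$,
\begin{equation}\label{eq:left}
\sum_{i-D<j<i}U_j\le5D^2V_i .
\end{equation}
For $m<m_i$, the indices $i'+m$ and $i$ have the same parent, so $U_{i'+m}\le(m/m_i)^{1/2}U_i$. If $D=m_i$, then by \eqref{eq:right} the sum in \eqref{eq:left} is at most $2\sum_{m<m_i}U_{i'+m}\le5U_i$, as claimed.

If $D<m_i$, then $m_{i-D}=D$, and by \eqref{eq:right} the sum is at most $D^2V_{i-D}$. The comparison above with $m=m_i/2$ gives $V_{i-m_i/2}\le2^{3/2}V_i$. For $m\le m_i/4$ the parent of $i-m$ is $i-2m$, and so
\[
V_{i-m}=\big(1+\tfrac14(m/N)^{1/2}\big)V_{i-2m}.
\]
The product of these factors is less than $e^{1/2}$. Hence $V_{i-D}\le2^{3/2}e^{1/2}V_i\le5V_i$, and \eqref{eq:left} is proved.

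Now take $i=N$, for which $V_N=17/(16N)$, and group the indices by $D/2\le N-j<D$. The second sum in \eqref{eq:sums} is then at most $\sum_{D\le N}(2N/D)^{1/2}\,5D^2V_N\le CN$.

\emph{Step 3: proof of \eqref{eq:super}.} By \eqref{eq:U}, $V_k=V_{k'}+\frac1{16}N^{-1/2}(k-k')^{-3/2}U_{k'}$. Iterating this relation along the ancestors of $k$, we get
\begin{equation}\label{eq:anc}
\sum_{i\in\mathcal A(k)}\frac{U_i}{(k-i)^{3/2}}\le16\sqrt N\,V_k .
\end{equation}
Note that $k<i+m_i$ for every $i\in\mathcal A(k)$. Each $j\in[0,k)$ belongs to exactly one of the following three groups.
\begin{itemize}
\item[(a)] $j=i\in\mathcal A(k)$. Then $M_{i,k}\le k-i$, and the term is at most $U_i(k-i)^{-3/2}$.

\item[(b)] $j\in(i',i)$ for some nonzero $i\in\mathcal A(k)$. Then $M_{j,k}=m_i$. Grouping by $D/2\le i-j<D$ and using \eqref{eq:left}, we bound the total for this $i$ by
\[
m_i^2\sum_{D\le m_i}\frac{5D^2V_i}{(k-i+D/2)^{7/2}}\le\frac{C\,U_i}{(k-i)^{3/2}} .
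\]
Here the ranges $D\le k-i$ and $D>k-i$ are each bounded by a geometric series.

\item[(c)] $j\in(k',k)$. Then $M_{j,k}\le k-j$. By \eqref{eq:left}, the total is at most
\[
\sum_{D\le m_k}(D/2)^{-3/2}\,5D^2V_k\le C\sqrt N\,V_k .
\]
\end{itemize}
Adding the three groups and applying \eqref{eq:anc} proves \eqref{eq:super}.
\end{proof}

We can now show that the nonlinear iteration is stable over a cycle. Number the iterates of the cycle as $x^{(0)},\ldots,x^{(N-1)}$ and write $r_j=r(x^{(j)})$.

\begin{theorem}\label{thm:cycle}
Let $C_3=2C_1^2C_2^2$. If $C_3\beta N\le1$, then a cycle of order $N$ satisfies
\begin{equation}\label{eq:cycle}
\sum_{j=1}^{N-1}\|x^{(j)}-x^{(j-1)}\|\le C_3N\|r_0\|,\qquad
\|r_{N-1}-p_{0,N}(A^2)r_0\|\le C_3\beta N\|r_0\| .
\end{equation}
\end{theorem}
\begin{proof}
Let $d_0=r_0$ and $d_j=\Phi(x^{(j-1)})-\Phi(x^{(j)})$ for $j\ge1$. Then $r_j=(I-h_jA^2)r_{j-1}+d_j$, so
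\begin{equation}\label{eq:duhamel}
r_{k-1}=\sum_{j=0}^{k-1}p_{j,k}(A^2)\,d_j,\qquad1\le k\le N .
\end{equation}
We prove by induction that $\|d_j\|\le U_j\|r_0\|/N$. This holds for $j=0$. Suppose that it holds for all $j<k$, where $k<N$. By Lemma~\ref{lem:nodes}(i), $h_k\le2m_k^2$. Together with \eqref{eq:duhamel}, \eqref{eq:infix} and \eqref{eq:super}, this gives
\begin{equation}\label{eq:length}
\|x^{(k)}-x^{(k-1)}\|=h_k\|Ar_{k-1}\|
\le2m_k^2\,C_1\sum_{j=0}^{k-1}\frac{M_{j,k}^2\sqrt N}{(k-j)^{7/2}}\cdot\frac{U_j\|r_0\|}N
\le2C_1C_2U_k\|r_0\| .
\end{equation}
Hence $\|d_k\|\le2C_1C_2\beta U_k\|r_0\|\le U_k\|r_0\|/N$, which completes the induction.

Summing \eqref{eq:length} and using \eqref{eq:sums}, we obtain the first inequality in \eqref{eq:cycle}. For the second, take $k=N$ in \eqref{eq:duhamel}. Since $M_{j,N}\le N-j$, Lemma~\ref{lem:infix} bounds the terms with $j\ge1$ by
\[
\sum_{0<j<N}C_1\Big(\frac N{N-j}\Big)^{1/2}\cdot2C_1C_2\beta U_j\|r_0\|\le C_3\beta N\|r_0\| .\qedhere
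\]
\end{proof}

The error term in \eqref{eq:cycle} does not become small as $\beta$ approaches $\sigma$, whereas the progress made in one cycle does. We therefore need a Lyapunov function whose dissipation absorbs this error. Let $P_N$ be the spectral projector of $A^2$ for the eigenvalues $t$ with $\bar h_Nt\le\frac34$, and let $Q_N=I-P_N$. By Lemma~\ref{lem:compare}(ii), for all $v\in\mathbb{R}^n$,
\begin{equation}\label{eq:PQ}
N\|AP_Nv\|\le\sqrt{15}\,\|P_Nv\|,\qquad\|Q_Nv\|\le N\|AQ_Nv\|,\qquad\|P_{2N}v\|\le\|P_Nv\| .
\end{equation}
Fix the absolute constants $\delta=2^{-38}$ and $\alpha=\sqrt\delta/(6C_3)$, and define
\begin{equation}\label{eq:lyap}
E_N(x)=\|P_N(x-x_*)\|^2+\delta N^2\|Q_Nr(x)\|^2 .
\end{equation}

\begin{theorem}\label{thm:energy}
Let $s$ be a number with $\beta\le s\le\sigma_{\min}(A)$ and $sN\le\alpha$. Then a cycle of order $N$ satisfies
\begin{gather}
\max\big\{E_N(x^{(N-1)}),\,E_{2N}(x^{(N-1)})\big\}\le\Big(1-\frac{(s^2-\beta^2)N^2}{16}\Big)E_N(x^{(0)}),\label{eq:decay}\\
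\max_{0\le j<N}\|x^{(j)}-x_*\|+N\|r_0\|\le C_4\,E_N(x^{(0)})^{1/2}.\label{eq:inside}
\end{gather}
\end{theorem}
\begin{proof}
Write $P=P_N$, $Q=Q_N$, $\mu=s^2-\beta^2$, $z_j=x^{(j)}-x_*$ and $e_j=\Phi(x^{(j)})-\Phi(x_*)$, so that $r_j=Az_j-e_j$. Put $\Delta=C_3\alpha\|r_0\|=\sqrt\delta\,\|r_0\|/6$. By Theorem~\ref{thm:cycle}, each of the quantities
\begin{equation}\label{eq:Delta}
s\|z_j-z_0\|,\qquad\|e_j-e_0\|,\qquad\sum_{0<i<N}\|d_i\|,\qquad\|r_{N-1}-p_{0,N}(A^2)r_0\|
\end{equation}
is at most $\Delta$.

The projector $P$ commutes with $A$, and $Pz_{j+1}=Pz_j-h_{j+1}APr_j$. We expand the squared norm and use
\begin{gather*}
2\langle APz_j,Pr_j\rangle=\|APz_j\|^2+\|Pr_j\|^2-\|Pe_j\|^2,\qquad h_{j+1}\|APr_j\|^2\le\tfrac34\|Pr_j\|^2,\\
\|Pe_j\|^2\le\beta^2\|Pz_j\|^2+\beta^2\|Qz_j\|^2-\|Qe_j\|^2 .
\end{gather*}
The result is
\begin{equation}\label{eq:onestep}
\|Pz_{j+1}\|^2\le\|Pz_j\|^2-h_{j+1}\Big(\mu\|Pz_j\|^2+\tfrac14\|Pr_j\|^2+\|Qe_j\|^2-\beta^2\|Qz_j\|^2\Big).
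\end{equation}
We bound the terms in parentheses from below, using \eqref{eq:Delta} and the inequality $\|u\|^2\ge\frac12\|v\|^2-\|u-v\|^2$.

First, $\mu\le s^2$ gives $\mu\|Pz_j\|^2\ge\frac\mu2\|Pz_0\|^2-\Delta^2$.

Second, if $\bar h_Nt\le\frac34$, then $1\ge1-h_it\ge1-\frac34h_i/\bar h_N\ge4^{-h_i/\bar h_N}$. As $\tau/\bar h_N<7$, all partial products of these factors lie in $[4^{-7},1]$. Applying $P$ to \eqref{eq:duhamel}, we find $\frac14\|Pr_j\|^2\ge2^{-31}\|Pr_0\|^2-\Delta^2$.

Third, \eqref{eq:PQ} gives $\|Qz_0\|\le N(\|Qr_0\|+\|Qe_0\|)$. Therefore
\[
\beta\|Qz_j\|\le\Delta+\alpha\big(\|r_0\|+\|Qe_j\|+\Delta\big)\le\alpha\|Qe_j\|+3\Delta ,
\]
and so $\|Qe_j\|^2-\beta^2\|Qz_j\|^2\ge-18\Delta^2$.

Insert these bounds into \eqref{eq:onestep}, sum over $j$, and use $N^2/8\le\tau\le N^2/3$. This yields
\begin{equation}\label{eq:low}
\|Pz_{N-1}\|^2\le\Big(1-\frac{\mu N^2}{16}\Big)\|Pz_0\|^2-16\delta N^2\|Pr_0\|^2+7N^2\Delta^2 .
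\end{equation}
On the other hand, Lemma~\ref{lem:compare}(iii) and \eqref{eq:Delta} give
\begin{equation}\label{eq:high}
\|r_{N-1}\|^2\le2\|Pr_0\|^2+\tfrac18\|Qr_0\|^2+2\Delta^2 .
\end{equation}
By \eqref{eq:PQ}, the left side of \eqref{eq:decay} is at most $\|Pz_{N-1}\|^2+4\delta N^2\|r_{N-1}\|^2$. By \eqref{eq:low} and \eqref{eq:high}, this is at most
\[
\Big(1-\frac{\mu N^2}{16}\Big)\|Pz_0\|^2-8\delta N^2\|Pr_0\|^2+\frac\delta2N^2\|Qr_0\|^2+8N^2\Delta^2 .
\]
Since $8\Delta^2\le\frac\delta4(\|Pr_0\|^2+\|Qr_0\|^2)$ and $\mu N^2\le1$, inequality \eqref{eq:decay} follows.

Finally, \eqref{eq:PQ} and $\beta N\le\frac12$ give
\[
\|Qz_0\|\le N\|Qr_0\|+\tfrac12\|z_0\|,\qquad N\|Pr_0\|\le4\|Pz_0\|+\tfrac12\|z_0\| .
\]
The first inequality implies $\|z_0\|\le2\|Pz_0\|+2N\|Qr_0\|$. With the second, we get $\|z_0\|+N\|r_0\|\le CE_N(x^{(0)})^{1/2}$. Then \eqref{eq:inside} follows from the first inequality in \eqref{eq:cycle}.
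\end{proof}

We are ready for the main result, which we state for a general problem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:class}, and choose the time-steps of \eqref{eq:euler} as follows.
\begin{itemize}
\item If $2\sigma>\alpha L$, take $h_k=1/L^2$ for all $k$.
\item Otherwise let $N_*$ be the largest power of two with $\sigma N_*\le\alpha L$, and run cycles \eqref{eq:steps} of orders $2,4,8,\ldots,N_*,N_*,N_*,\ldots$.
\end{itemize}
Then, for every $c\in\mathbb{R}^n$, every $x^{(0)}\in\mathbb{R}^n$ and every $k\ge0$,
\begin{equation}\label{eq:main}
\|x^{(k)}-x_*\|\le6C_4\exp\Big(-\frac{\alpha k}{64\,\kappa}\Big)\|x^{(0)}-x_*\| ,
\end{equation}
where $x_*$ is the unique solution of {\rm GAVE}~\eqref{eq:gave}. The same holds if $B|x|+c$ is replaced by any $\beta$-Lipschitz map $\Phi(x)$.
\end{theorem}
\begin{proof}
Normalize the problem and let $\mu=\sigma^2-\beta^2$, so that $\mu\ge\sigma/\kappa$. In the first case $\mu\ge\alpha/(2\kappa)$, and \eqref{eq:main} follows from \eqref{eq:const}.

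In the second case we apply Theorem~\ref{thm:energy} with $s=\sigma$ to each cycle. By the \emph{energy} of a cycle of order $N$ we mean the value of $E_N$ at its starting point. By \eqref{eq:eb} and \eqref{eq:lyap}, the first cycle has energy at most $25\|x^{(0)}-x_*\|^2$. By \eqref{eq:decay}, the energy never increases from one cycle to the next, and each cycle of order $N_*$ multiplies it by at most $\exp(-\mu N_*^2/16)$.

The cycles of smaller order contain fewer than $N_*$ steps in total. Hence $x^{(k)}$ lies in a cycle that is preceded by at least $k/N_*-2$ cycles of order $N_*$, and \eqref{eq:inside} gives
\[
\|x^{(k)}-x_*\|\le5C_4\exp\Big(\frac{\mu N_*^2}{16}-\frac{\mu N_*k}{32}\Big)\|x^{(0)}-x_*\| .
\]
It remains to note that $\mu N_*^2\le1$ and $\mu N_*\ge\sigma N_*/\kappa\ge\alpha/(2\kappa)$.
\end{proof}

Upper bounds for $\|A\|$ and $\|B\|$ are easy to obtain, but a good lower bound for $\sigma_{\min}(A)$ is not. The next theorem removes the need for one.

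\begin{theorem}\label{thm:adaptive}
Let $L\ge\|A\|$ and $\beta\ge\|B\|$ be known, and let $\sigma=\sigma_{\min}(A)>\beta$ be unknown. If $4\beta>\alpha L$, take $h_k=1/L^2$ for all $k$. Otherwise let $\bar N$ be the largest power of two with $2\beta\bar N\le\alpha L$, or $\bar N=\infty$ if $\beta=0$. Run cycles of order $N$, starting with $N=2$, and replace $N$ by $\min\{2N,\bar N\}$ after each cycle that fails to halve the residual norm. Then, for every $\epsilon\in(0,1)$,
\[
\|x^{(k)}-x_*\|\le\epsilon\|x^{(0)}-x_*\|\qquad\text{for all }k\ge C\kappa\ln(e/\epsilon).
\]
\end{theorem}
\begin{proof}
Normalize the problem. If $4\beta>\alpha$, then $\sigma^2-\beta^2\ge\alpha/(4\kappa)$ and \eqref{eq:const} applies. Otherwise let $R=\|x^{(0)}-x_*\|$. By Theorem~\ref{thm:energy} with $s=\beta$, the energies of successive cycles are nonincreasing and at most $25R^2$. Call a cycle \emph{early} if its energy exceeds $(\epsilon R/C_4)^2$. By \eqref{eq:inside}, it suffices to count the steps in early cycles.

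If $\sigma N\ge4$, then $P_N=0$ by \eqref{eq:PQ}. In that case Lemma~\ref{lem:compare}(iii) and \eqref{eq:cycle} show that the cycle multiplies the residual norm by at most $\frac14+C_3\alpha\le\frac12$. Consequently all orders satisfy $N<8/\sigma\le8\kappa$, and \eqref{eq:eb} gives $E_N(x)^{1/2}\le9\kappa\|r(x)\|$. Together with \eqref{eq:inside}, this shows that the starting point $x$ of an early cycle of order $N$ satisfies
\[
\frac{\epsilon R}{9C_4\kappa}<\|r(x)\|\le\frac{5C_4R}N .
\]
For $N<\bar N$, every cycle of order $N$ that is followed by another of the same order halves the residual norm. The number of steps in early cycles of order below $\bar N$ is thus at most
\[
\sum_{N<8\kappa}N\Big(1+\log_2\frac{45C_4^2\kappa}{N\epsilon}\Big)\le C\kappa\ln(e/\epsilon),
\]
where $N$ ranges over powers of two.

If the order $\bar N$ is reached, then $\beta>\alpha/(4\bar N)>\alpha\sigma/32$. For $s=\min\{\sigma,2\beta\}$ we have $s\bar N\le\alpha$ and
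\[
(s^2-\beta^2)\bar N\ge\beta\bar N\min\{\sigma-\beta,\beta\}\ge\frac{\alpha^2}{128\,\kappa} .
\]
By \eqref{eq:decay}, the early cycles of order $\bar N$ contain at most $\bar N+C\kappa\ln(e/\epsilon)$ steps. Since $\bar N<8\kappa$ in this case, the theorem follows.
\end{proof}

Because $\Phi$ is arbitrary, Theorem~\ref{thm:main} also applies to gradient descent.

\begin{corollary}\label{cor:gd}
Let $0<\mu\le\ell\le\Gamma$ and $f(x)=\frac12x^\top Hx+\varphi(x)$, where $H$ is symmetric with eigenvalues in $[0,\Gamma]$ and $\varphi$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient. There are positive step sizes, depending only on $\mu$, $\ell$ and $\Gamma$, with which gradient descent on $f$ reduces the distance to the minimizer by any factor $\epsilon\in(0,1)$ within $C\mu^{-1}\sqrt{\Gamma\ell}\,\ln(e/\epsilon)$ steps.
\end{corollary}
\begin{proof}
Let $\sigma^2=(\ell+\mu)/2$, $A=(H+\sigma^2I)^{1/2}$ and $\Phi(x)=A^{-1}(\sigma^2x-\nabla\varphi(x))$. Then $g=\nabla f$. The map $x\mapsto\sigma^2x-\nabla\varphi(x)$ is $\frac12(\ell-\mu)$-Lipschitz, so we may take $\beta=(\ell-\mu)/(2\sigma)$ and $L^2=\Gamma+\sigma^2$. Thus $\sigma-\beta=\mu/\sigma$ and $\kappa\le3\sqrt{\Gamma\ell}/\mu$, and Theorem~\ref{thm:main} applies.
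\end{proof}

For every fixed ratio $\ell/\mu$, this is the fully accelerated order $\sqrt{\Gamma/\mu}\,\log(1/\epsilon)$. In contrast to \cite{evvz2021}, the method uses neither a three-term recurrence nor separate access to $H$ and $\varphi$.

\begin{remark}
Theorem~\ref{thm:main} remains true if $A$ and $B$ have more rows than columns and the equation is solvable. Indeed, in Remark~\ref{rem:normal} the factor $O$ then has orthonormal columns, $O^\top\Phi$ is still $\beta$-Lipschitz, and the solution is the zero of the normalized residual.
\end{remark}

\section{Lower bounds for inverse-free methods and for fixed-time gains}\label{sec:lower}

We first compare \eqref{eq:euler} with arbitrary inverse-free methods. A \emph{matrix-vector method} is a deterministic algorithm that receives $L$, $\sigma$, $\beta$, $c$ and $x^{(0)}$. In each round it chooses a vector $v$ and is told $Av$, $A^\top v$, $Bv$ and $B^\top v$. Its memory and its other computations are unrestricted. One step of \eqref{eq:euler} takes three rounds. The following bound adapts the classical adversary argument for linear equations \cite{nemi1992} to the class \eqref{eq:class}.

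\begin{theorem}\label{thm:lower}
Let $0\le\beta<\sigma\le L$, $k\ge0$ and $n\ge3k+4$. For every matrix-vector method there are a {\rm GAVE}~\eqref{eq:gave} satisfying \eqref{eq:class} and a point $x^{(0)}\ne x_*$ such that the output $\hat x$ after $k$ rounds obeys
\[
\|\hat x-x_*\|\ge\frac1{\sqrt2}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k+1}\|x^{(0)}-x_*\| .
\]
\end{theorem}
\begin{proof}
Let $a=(L+\sigma)/2$, $b=(L-\sigma)/2$, $m=2k+2$ and $q=(b+\beta)/a=(\kappa-1)/(\kappa+1)$. For orthonormal vectors $u_1,\ldots,u_m$ orthogonal to $\mathbf 1$, put
\[
W=\sum_{i=1}^{m-1}u_{i+1}u_i^\top,\quad A=aI-bW,\quad B=\beta W,\quad x^{(0)}=m\mathbf 1,\quad c=a(x^{(0)}+u_1).
\]
Since $\|W\|\le1$, condition \eqref{eq:class} holds. The vector $x_*=x^{(0)}+\sum_{i=1}^mq^{i-1}u_i$ is nonnegative and satisfies $(A-B)x_*=a(I-qW)x_*=c$. It is therefore the solution.

We fix $u_1$ in advance and choose the other vectors while the method runs. Let $v_1,\ldots,v_k$ be its queries and let $v_{k+1}=\hat x$. When $v_j$ is announced, take $u_{j+1}$ orthogonal to $\mathbf 1,u_1,\ldots,u_j,v_1,\ldots,v_j$. At the end, take the remaining $u_i$ orthogonal to all vectors chosen so far. This is possible because $n\ge3k+4$. Now $v_j$ is orthogonal to $u_i$ for all $i>j$. Hence $Wv_j$ and $W^\top v_j$ are determined by $u_1,\ldots,u_{j+1}$, and all answers are consistent with the final $W$.

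Let $S=\sum_{i=1}^{k+1}q^{2(i-1)}$. As $\hat x$ is orthogonal to $u_{k+2},\ldots,u_m$, we have $\|\hat x-x_*\|^2\ge q^{2k+2}S$. On the other hand, $\|x^{(0)}-x_*\|^2=(1+q^{2k+2})S\le2S$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:lower}, relative accuracy $\epsilon$ in all dimensions requires at least $\frac{\kappa-1}2\ln\frac1{\sqrt2\,\epsilon}-1$ rounds. So Theorems~\ref{thm:main} and~\ref{thm:adaptive} are optimal up to an absolute factor for $\kappa\ge2$ and small $\epsilon$. Moreover, $c$ and $x^{(0)}$ can be multiplied by any positive number in the proof. For $\kappa>1$, the number of rounds needed to reach a given distance from $x_*$ thus has no bound in terms of $L$, $\sigma$, $\beta$ and that distance alone, although the settling time of \eqref{eq:flow} has one.
\end{remark}

Next we consider schemes of the form
\begin{equation}\label{eq:gain}
x^{(k+1)}=x^{(k)}-\chi\big(\|g(x^{(k)})\|\big)\frac{g(x^{(k)})}{\|g(x^{(k)})\|},
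\end{equation}
where $\chi:(0,\infty)\to[0,\infty)$ is nondecreasing and $x^{(k+1)}=x^{(k)}$ if $g(x^{(k)})=0$. The Euler scheme of \eqref{eq:flow} with a constant time-step $\eta$, which is the method of \cite{lcych2025}, has $\chi(t)=\eta(\rho_1t^{\nu_1}+\rho_2t^{\nu_2})$. A single equation in the plane limits all such schemes.

\begin{theorem}\label{thm:gain}
Let $A={\rm diag}(L,\sigma)$, $B={\rm diag}(0,\beta)$ and $c=0$, so that $x_*=0$. Let $K>2$, $R>0$ and $0<\epsilon<1/K$. Suppose that for every $x^{(0)}$ with $\|x^{(0)}\|\le R$, one of the iterates $x^{(0)},\ldots,x^{(k)}$ of \eqref{eq:gain} has norm at most $\epsilon R$. Then
\[
k\ge\frac{K-2}2\,\ln\frac1{K\epsilon} .
\]
\end{theorem}
\begin{proof}
Both coordinate axes are invariant. On the first axis, $y_i=\|x^{(i)}\|$ satisfies $y_{i+1}=|F(y_i)-y_i|$ whenever $y_i>0$, where $F(y)=\chi(L^2y)$. Call $y>0$ \emph{unstable} if $F(y)\ge2y$. If $y_i$ is unstable, then $y_{i+1}=F(y_i)-y_i\ge y_i$. If, in addition, $y\in[y_i,y_{i+1}]$ is not unstable, monotonicity gives
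\[
y_i=F(y_i)-y_{i+1}\le F(y)-y<y .
\]
So the sequence stays in $[y_i,y_{i+1}]$ up to and including its next unstable term, if there is one. By induction, a sequence with an unstable $y_0$ never falls below $y_0$. The hypothesis therefore excludes unstable points from $(\epsilon R,R]$, that is,
\[
\chi(t)<2t/L^2\qquad\text{for }L^2\epsilon R<t\le L^2R .
\]

Now start at $(0,R)^\top$. At a point $(0,y)^\top$ with $K\epsilon R<y\le R$ we have $g=(0,L^2y/K)^\top$, whose norm lies in the range above. The next iterate is thus $(0,y')^\top$ with $(1-2/K)y\le y'\le y$. Reaching norm $\epsilon R$ within $k$ steps requires $(1-2/K)^k\le K\epsilon$. The claim follows from $-\ln(1-2/K)\le2/(K-2)$.
\end{proof}

\begin{remark}
For $K\ge4$ and $\epsilon\le K^{-2}$, the bound of Theorem~\ref{thm:gain} is at least $\frac18K\ln(1/\epsilon)$. By \eqref{eq:const}, the constant step $1/L^2$ needs at most $\lceil2K\ln(1/\epsilon)\rceil$ steps. Hence no choice of $\eta,\rho_1,\rho_2,\nu_1,\nu_2$ improves the worst-case order of the constant step, even if it depends on the equation, on $R$ and on $\epsilon$.
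\end{remark}

\section{Conclusion}\label{sec:con}

Under $\sigma_{\min}(A)>\|B\|$, the forward-Euler method on the inverse-free field solves GAVE~\eqref{eq:gave} in $O(\kappa\log(1/\epsilon))$ steps when its time-steps are taken from fractionally damped Chebyshev nodes. No deterministic matrix-vector method has a better dimension-free order. A rescaling of time can therefore deliver all the acceleration that is available in this model, while the gains that produce fixed-time stability do not improve the worst-case order of a constant step.

These are complexity results in exact arithmetic. The constant $\alpha$ supplied by the proof is extremely small, and no numerical experiments are reported. Finding the largest admissible $\alpha$ and the best damping exponent in \eqref{eq:steps} remains open.

\end{document}
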